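# Jump Point Analysis of Minimum S-Divergence Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Sarkar, Ghosh and Basu (2023) bounded the amount of contamination needed to drive a minimum S-divergence estimator to the boundary of the parameter space. We ask how much is needed to give the divergence two global minimizers, and call this amount the jump point. For power divergences with $-1<\lambda<0$, and exponential families satisfying their singularity condition, we find the exact radius of the divergence neighbourhood of the model on which the minimizer is unique. In particular, a density on $\mathbb R^p$ has exactly one closest normal density in Hellinger distance whenever its squared affinity with some normal density exceeds $6/7$. This constant is optimal in every dimension, and the corresponding jump point lies between $1/7$ and $7/40$. For S-divergences in the normal model we determine the order of the jump point in all dimensions, and its exact leading constant near maximum likelihood.

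## 1 Introduction

A minimum divergence estimator selects the model density nearest to the density of the data. The power divergences of Cressie and Read (1984), which include the Hellinger distance, and the density power divergences of Basu et al. (1998) are two standard choices. Both belong to the S-divergence family of Ghosh et al. (2017). The robust members of this family have nonconvex objective functions, so the nearest model density need not be unique.

Global robustness is usually measured by the breakdown point. Tamura and Boos (1986) obtained the dimension-free lower bound $1/4$ for the Hellinger estimator of location and scatter. Roy et al. (2023) proved dimension-free bounds for S-divergences under assumptions on the contamination, and Roy et al. (2026) treated a larger family. The numerical experiments in Section 5.2 of Roy et al. (2023) also show something that these bounds do not address. As the contamination grows, the scale estimate moves abruptly from one finite value to another. Near such a point the estimator is bounded but unstable. How early can this happen, and does the answer depend on the dimension?

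Uniqueness away from the model is ordinarily assumed, as in Beran (1977) and in Theorem 3.3 of Roy et al. (2023). Freedman and Diaconis (1982) showed that its failure makes redescending M-estimators inconsistent. The closest statistical predecessor of our work is Donoho and Liu (1988). In the univariate normal location model, they found pathologies arbitrarily near the model for several non-Hilbertian distances, and gave geometric reasons why the Hellinger distance behaves better. Recently, Ammari and Figalli (2026, Section 3.4) computed the Hellinger distance to the normal family for certain sufficiently small perturbations of a normal density. The preprint arXiv:2612.45843 studies jumps of normal approximations as the order of a Rényi divergence varies.

In geometry, the radius of unique projection onto a set is its reach (Federer, 1959). The reach of a compact manifold is limited either by curvature or by a bottleneck between distant parts (Aamari et al., 2019, Theorem 3.4). Taylor et al. (2005) computed the analogous quantity for isotropic Gaussian fields, and the constant for the normal location model in Section 4.1 is implicit in their work. Demidenko (2000) used related level criteria in nonlinear least squares. We know of no earlier sharp threshold for location and scatter, or for general exponential families.

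Our contributions are the following.

1. We show that, for power divergences in exponential families, the global uniqueness threshold equals a local one given by a moment problem. For the Hellinger distance it is governed by kurtosis minus squared skewness.
2. For normal location and scatter we obtain the sharp constant $6/7$, and confine the Hellinger jump point to $[1/7,7/40)$ in every dimension.
3. In the same model we determine the order of the jump point for S-divergences with $0<A\le1$ and $B>0$. Among these, it is dimension-free exactly for the power divergences.

Section 2 gives the definitions, Section 3 the results and Section 4 further examples. Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Preliminary definitions

### 2.1 Minimum S-divergence functional

For $\alpha\in[0,1]$ and real $\lambda$, let $A=1+\lambda(1-\alpha)$ and $B=\alpha-\lambda(1-\alpha)$, so that $A+B=1+\alpha$. We assume throughout that $0<A\le1$ and $B>0$. With $M_f=\int f^{1+\alpha}$, the S-divergence is
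$$S_{(\alpha,\lambda)}(h,f)=\frac{M_f}{A}-\frac{1+\alpha}{AB}\int f^Bh^A+\frac{M_h}{B}.$$
Minimizing it over a model $\{f_\theta:\theta\in\Theta\}$ amounts to maximizing
$$\Phi_h(f)=\int f^Bh^A-\frac{B}{1+\alpha}M_f .$$
We take the maximizer $\hat\theta(h)$ as the minimum S-divergence (MSD) functional, whether or not $M_h$ is finite.

The density power divergence is the case $A=1$. The power divergence is the case $\alpha=0$, where $B=-\lambda=1-A$. There one maximizes the affinity
$$\rho_h(\theta)=\int f_\theta^Bh^A,\qquad\text{and we write}\quad \rho(h)=\sup_\theta\rho_h(\theta).$$
The choice $A=B=1/2$ corresponds to the Hellinger distance $d_H(h,f)=\|\sqrt h-\sqrt f\|_2$.

### 2.2 Jump point

Let $g$ belong to the model. Let $\mathcal N_\epsilon$ consist of all mixtures $(1-\epsilon)g+\epsilon k$, where $k$ is an arbitrary density. These sets increase with $\epsilon$. The *jump point* at $g$ is
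$$\epsilon^\dagger=\sup\{\epsilon\in[0,1):\ \Phi_h\text{ has exactly one maximizer for every }h\in\mathcal N_\epsilon\}.$$
To explain the name, take $\alpha=0$ and suppose that $h$ has two maximizers $\theta_0,\theta_1$. For every $t>0$, the density proportional to $(h^A+tf_{\theta_i}^A)^{1/A}$ has the unique maximizer $\theta_i$. Hence no rule for breaking ties makes the functional continuous at $h$.

## 3 Theoretical jump point under general model setups

We use two assumptions on the model.

**(JP1)** The densities are $f_\theta=\exp\{\theta^\top T-\Lambda(\theta)\}$ with respect to a $\sigma$-finite measure. The natural parameter space $\Theta\subset\mathbb R^d$ is open, and $1,T_1,\dots,T_d$ are linearly independent.

**(JP2)** If $\theta_m$ eventually leaves every compact subset of $\Theta$, then $\int\min\{g,f_{\theta_m}\}\to0$.

The second is Assumption (BP2) of Roy et al. (2023). Nothing is assumed about the contamination.

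First let $\alpha=0$. A *unit score* at $\theta$ is a function $s=v^\top(T-E_\theta T)$ with $E_\theta s^2=1$. Call $(\theta,s,r)$ a *critical triple* if $s$ is a unit score at $\theta$, and $r$ is a positive function with $E_\theta r^{1/A}<\infty$ and
$$E_\theta r=1,\qquad E_\theta[rT]=E_\theta T,\qquad B\,E_\theta[rs^2]\ge1 .$$
Define
$$\rho_c=\sup\{(E_\theta r^{1/A})^{-A}:\ (\theta,s,r)\text{ is a critical triple}\},\qquad \sup\emptyset=0 .$$
For fixed $\theta$ and $s$, this is a convex moment problem involving a single model density.

**Theorem 3.1.** *Assume (JP1) and (JP2), and let $\alpha=0$, $-1<\lambda<0$.*

*(a) Let $h$ be a positive density with $\rho(h)>\rho_c$. Then $\{\theta:\rho_h(\theta)>\rho_c\}$ is connected and contains exactly one stationary point of $\rho_h$. This point is the unique maximizer, has a negative definite Hessian, and depends continuously on $h\in L^1$.*

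*(b) If $0<\rho<\rho_c$, some positive density $h$ with $\rho(h)>\rho$ has at least two maximizers.*

Every $h\in\mathcal N_\epsilon$ is positive and has $\rho(h)\ge(1-\epsilon)^A$. Therefore $\epsilon^\dagger\ge1-\rho_c^{1/A}$.

The definition of $\rho_c$ only ensures that stationary points above this level are strict local maxima. The substance of part (a) is that two such maxima cannot coexist, however far apart they are.

For the Hellinger distance the threshold becomes explicit. Let $n_s$ be the residual of $s^2$ after linear regression on $1,T$ under $f_\theta$, and put
$$K=1+\sup_{\theta,s}E_\theta n_s^2 .$$
When $d=1$, this is the supremum over $\theta$ of the kurtosis of $T$ minus its squared skewness.

**Corollary 3.1.** *Assume (JP1), (JP2) and $K<\infty$, and let $A=B=1/2$.*

*(a) For any density $h$, a stationary point $\hat\theta$ with $\rho_h(\hat\theta)^2>1-1/K$ is the unique maximizer. In particular, $\epsilon^\dagger\ge1/K$.*

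*(b) In this situation put $\eta=\rho(h)-\sqrt{(K-1)(1-\rho(h)^2)}>0$. For all $\theta$,*
$$d_H^2(h,f_\theta)\ge d_H^2(h,f_{\hat\theta})+\eta\,d_H^2(f_{\hat\theta},f_\theta).$$
*If $\tilde\theta$ is a maximizer for any other density $\tilde h$, then $d_H(f_{\hat\theta},f_{\tilde\theta})\le2\,d_H(h,\tilde h)/\eta$.*

*(c) Suppose that the supremum defining $K$ is approached by pairs with $E_\theta n_s^2>0$ and $n_s>-E_\theta n_s^2$ almost everywhere. Then $\rho_c^2=1-1/K$.*

*Remark 3.1.* Part (a) lets one certify that a root of the estimating equations is the global solution by evaluating one integral. Part (b) proves, for the Hellinger distance, the separation property assumed in Theorem 3.3 of Roy et al. (2023). It does so uniformly over $\mathcal N_\epsilon$ for $\epsilon<1/K$. Taking $\tilde h$ to be a density estimate gives a finite-sample error bound.

We now turn to the model of all nondegenerate normal distributions on $\mathbb R^p$. By affine equivariance, $\epsilon^\dagger$ does not depend on $g$.

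**Theorem 3.2.** *In the normal location and scatter model, $K=7$ for every $p\ge1$. A density whose squared Hellinger affinity with some normal density exceeds $6/7$ has exactly one closest normal density. In no dimension can $6/7$ be lowered. The jump point of the minimum Hellinger distance functional satisfies*
$$\frac17\le\epsilon^\dagger\le1-\frac{75}{56}\Big(1+\frac4{\sqrt6}\Big)^{-1/2}<\frac7{40}.$$

Thus jumps first become possible between 14.2% and 17.5% contamination, below the breakdown bound $1/4$. For a general S-divergence, put
$$\Gamma=(1+\alpha)^{p/2}\Big(\frac{1-A}{B}\Big)^{(1-A)p/2},\qquad \epsilon_0=\Big(\frac{B}{(1+\alpha)\Gamma}\Big)^{1/A},$$
with $0^0=1$.

**Theorem 3.3.** *Consider the normal location and scatter model.*

*(a) There are an absolute constant $C$ and, for each $A_0\in(0,1)$, a constant $c(A_0)>0$ such that*
$$c(A_0)\,\epsilon_0\le\epsilon^\dagger\le C\epsilon_0$$
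*for all $p\ge1$ and all $(\alpha,\lambda)$ with $A_0\le A\le1$ and $B>0$.*

*(b) Along any sequence of triples $(\alpha,\lambda,p)$ with $B\to0$ and $\alpha^2p\to0$,*
$$\epsilon^\dagger/\epsilon_0\longrightarrow e^2/8=0.9236\ldots$$

*Remark 3.2.* For $\alpha=0$ we have $\Gamma=1$ and $\epsilon_0=(-\lambda)^{1/(1+\lambda)}$. This is the lower bound on the breakdown point in Corollary 3.2 of Roy et al. (2023), which therefore gives the order of the jump point. Moreover, $\epsilon^\dagger\sim e^2|\lambda|/8$ as $\lambda\uparrow0$, uniformly in $p$.

*Remark 3.3.* For $\alpha>0$, strict concavity of the logarithm gives $(1-A)\log\{B/(1-A)\}<\log(1+\alpha)$. The jump point then decays exponentially in $p$. For the density power divergence, $\epsilon_0=\alpha(1+\alpha)^{-1-p/2}$. At $p=1$ this is the breakdown point under point contamination found by Basu et al. (1998). Part (b) shows that, for small $\alpha$, jumps occur strictly earlier.

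## 4 Examples and illustrations

We apply Corollary 3.1 to several models from Roy et al. (2023), and to graphical models. In each case (JP2) holds because the Hellinger affinity with a fixed model density vanishes at the boundary. When $d=1$ and $s$ has skewness $\gamma_1$,
$$n_s=s^2-1-\gamma_1s\ge-1-\gamma_1^2/4. \tag{4.1}$$

### 4.1 Normal location model

In any dimension, a unit score is standard normal and $n_s=s^2-1\ge-1$. Hence $K=3$, the exact threshold is $\rho_c^2=2/3$, and $\epsilon^\dagger\ge1/3$.

### 4.2 Gamma distribution (scale family)

For known shape $t$, the kurtosis is $3+6/t$ and $\gamma_1^2=4/t$. Thus $K=3+2/t$, and (4.1) verifies the condition in Corollary 3.1(c). We obtain
$$\rho_c^2=\frac{2t+2}{3t+2},\qquad\epsilon^\dagger\ge\frac{t}{3t+2}.$$
For the exponential distribution these values are $4/5$ and $1/5$.

### 4.3 Gamma distribution (shape family)

Here $T=\log x$, whose $j$th cumulant at shape $t$ is $(-1)^j(j-1)!\sum_{i\ge0}(t+i)^{-j}$ for $j\ge2$. Take positive $m_i\propto(t+i)^{-1}$ with $\sum m_i^2=1$, and let $y=\sum m_i^3\le1$. Then
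$$1+En_s^2=3+6\sum m_i^4-4y^2\le3+6y^{4/3}-4y^2\le5 .$$
The value $5$ is approached as $t\to0$, and $n_s\ge-2$ by (4.1). Hence $\rho_c^2=4/5$ and $\epsilon^\dagger\ge1/5$.

### 4.4 Gaussian graphical models

Consider centred normal distributions whose precision matrices lie in a given linear space. A unit score has the form $\sum m_i(z_i^2-1)/\sqrt2$, where the $z_i$ are independent standard normal and $\sum m_i^2=1$. Regressing $s^2$ on $1$ and $s$ alone gives
$$1+En_s^2\le3+12\sum m_i^4-8\Big(\sum m_i^3\Big)^2 .$$
Let $x=\max|m_i|$ and $y=\sqrt{1-x^2}$. If $x\le y$, then $\sum m_i^4\le1/2$ and the right side is at most $9$. Otherwise it is at most
$$3+12(x^4+y^4)-8(x^3-y^3)^2=9-2(x-y)^2(1+2xy+4x^2y^2)\le9 .$$
So $\epsilon^\dagger\ge1/9$ for every graph.

## 5 Conclusion

Minimum divergence functionals can lose uniqueness at contamination levels below the known breakdown bounds. For power divergences in the exponential families considered here, a local calculation gives the exact divergence radius at which this first happens.

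Three matters remain open. Theorem 3.2 is exact for Hellinger neighbourhoods but only brackets the gross-error jump point. Assumption (JP2) excludes the binomial and Poisson families. Finally, we have not treated $A\le0$, $A>1$ or $B\le0$.

## Appendix A. Proofs of the results

We begin with three lemmas, in which $A+B=1$ and (JP1), (JP2) hold. For $u\in L^{1/A}$, possibly signed, write $\|u\|$ for its norm and put $F_u(\theta)=\int uf_\theta^B$. Thus $\rho_h=F_{h^A}$.

**Lemma A.1.** *The function $F_u$ is smooth, $\sup_\theta|F_u-F_{u'}|\le\|u-u'\|$, and $\{F_u\ge c\}$ is compact for $c>0$. If $F=F_u(\theta)>0$ and $r=uf_\theta^{-A}/F$, then $E_\theta r=1$ and $(E_\theta|r|^{1/A})^A=\|u\|/F$. For a unit score $s=v^\top(T-E_\theta T)$,*
$$\nabla F_u(\theta)=BF\,E_\theta[r(T-E_\theta T)],\qquad v^\top\nabla^2F_u(\theta)v=BF\,(B\,E_\theta[rs^2]-1).$$

*Proof.* Since $\Theta$ is open, all derivatives of $f_\theta^B$ are locally dominated by functions in $L^{1/B}$. The formulas follow by differentiating under the integral, and the uniform bound is Hölder's inequality.

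Let $m=\int\min\{g,f_\theta\}$. Applying Hölder's inequality separately on $\{f_\theta\le g\}$ and its complement gives $\int f_\theta^Bg^A\le m^B+m^A$. Functions bounded by a multiple of $g^A$ are dense in $L^{1/A}$. So (JP2) implies that $F_u(\theta)\to0$ as $\theta$ leaves compact sets. ∎

In particular, if $F_u$ has a positive maximum attained at a single point and $u_n\to u$, then the maximizers of $F_{u_n}$ converge to that point.

**Lemma A.2.** *Let $\|u\|\le1$ and $\theta_t=(1-t)\theta_0+t\theta_1$. For each $t\in(0,1)$ there is a positive $u'$ of norm one with*
$$\min\{F_{u'}(\theta_0),F_{u'}(\theta_t)\}\ge\min\{F_u(\theta_0),F_u(\theta_1)\}.$$

*Proof.* For $w\in[0,1]$, let $\psi_{t,w}=wf_{\theta_0}^B+(1-w)f_{\theta_t}^B$ and $N_t(w)=\|\psi_{t,w}\|_{1/B}$. By Hölder's inequality, $N_1(w)$ is at least the right side of the claim.

We compare $N_t$ with $N_1$ by the single crossing argument of Karlin and Novikoff (1963). Put $L_t=f_{\theta_t}/f_{\theta_0}$. Then $N_t(w)^{1/B}=E_{\theta_0}\varphi(L_t)$, where $\varphi(y)=(w+(1-w)y^B)^{1/B}$ is concave. For some constant $c>0$ we have $L_t=L_1^tc^{1-t}$, so $L_t$ lies between $L_1$ and $c$. Consequently
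$$\varphi(L_1)-\varphi(L_t)\le\varphi'(c)(L_1-L_t).$$
The right side has mean zero, so $N_t(w)\ge N_1(w)$.

Let $w$ minimize $N_t$ on $[0,1]$, and set $u'=(\psi_{t,w}/N_t(w))^{A/B}$. This function is positive and has norm one. For every $w'\in[0,1]$,
$$\int u'\psi_{t,w'}=N_t(w)+(w'-w)N_t'(w)\ge N_t(w)\ge N_1(w).$$
Take $w'=0$ and $w'=1$. ∎

**Lemma A.3.** *Let $c\ge0$, and let $\mathcal U$ be a convex subset of the unit ball of $L^{1/A}$ containing all positive functions of norm one. Suppose that, for all $u\in\mathcal U$, every stationary point in $\{F_u>c\}$ has a negative definite Hessian. Then, for $u\in\mathcal U$, the set $\{F_u>c\}$ is either empty, or connected with exactly one stationary point.*

*Proof.* We first show that each component $\mathcal O$ of $\{F_u>c\}$ contains exactly one stationary point. This part is classical; compare Mäkeläinen et al. (1981). The gradient ascent flow from $\theta\in\mathcal O$ stays in the compact set $\mathcal O\cap\{F_u\ge F_u(\theta)\}$, so it has a stationary limit point. That point is a nondegenerate local maximum, and hence the flow converges to it. The basins of attraction are open, disjoint and cover $\mathcal O$, so there is just one.

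Let $\pi(u,\theta)$ be the stationary point in the component of $\theta$. We claim that $\pi$ is jointly continuous. Take an arbitrarily small closed ball $\mathcal D\subset\mathcal O$ about $\pi(u,\theta)$, with $F_u$ smaller on its boundary than at its centre. Add a small closed ball about $\theta$ and a path joining the two, both in $\mathcal O$. For $u'\in\mathcal U$ near $u$, we have $F_{u'}>c$ on this compact connected set, and $F_{u'}$ has a local maximum inside $\mathcal D$. Thus $\pi(u',\theta')\in\mathcal D$ for $\theta'$ near $\theta$, proving the claim.

Now consider
$$Z=\{(u,\theta,\theta'):u\in\mathcal U,\ F_u(\theta)>c,\ F_u(\theta')>c\}.$$
Define $\iota=1$ on $Z$ when $\theta$ and $\theta'$ lie in the same component of $\{F_u>c\}$, and $\iota=0$ otherwise. The set $\{\iota=1\}$ is open because a joining path is compact. The set $\{\iota=0\}$ is open because $\pi$ is continuous. So $\iota$ is locally constant.

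Fix $(u,\theta_0,\theta_1)\in Z$. For each $t\in[0,1]$, the set $\{u':(u',\theta_0,\theta_t)\in Z\}$ is convex. It contains $u$ at the endpoints, and is nonempty in between by Lemma A.2. Hence $\iota$ takes a single value $\iota_t$ on it. A function $u'$ that serves for $t$ also serves for nearby values, so $\iota_t$ is locally constant in $t$. Since $\iota_0=1$, we get $\iota_1=1$. ∎

### A.1 Proof of Theorem 3.1

For (a), let $\mathcal U$ consist of the positive functions in the unit ball. Suppose that $\theta$ is stationary for $F_u$ and its Hessian is not negative definite. By Lemma A.1, $(\theta,s,r)$ is a critical triple for some $s$, so $F_u(\theta)\le\rho_c$. Lemma A.3 therefore applies with $c=\rho_c$. A global maximizer exists by Lemma A.1 and must be the one stationary point above this level. Continuity follows from $\|h^A-\tilde h^A\|\le\|h-\tilde h\|_1^A$.

For (b) we adapt a fixed point argument from the theory of Chebyshev sets; see Vlasov (1973).

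**Step 1.** Choose a critical triple $(\theta_0,s,r)$ with $(Er^{1/A})^{-A}>\rho$, where $E=E_{\theta_0}$. The function $s^2$ is not affine in $T$, since otherwise $E[rs^2]=1<1/B$. Hence the linear map $\chi\mapsto E[r\chi(1,T,s^2)]$ sends the bounded functions onto $\mathbb R^{d+2}$. Replacing $r$ by $r(1+\chi)$ for a suitable small $\chi$, we may assume that $B\,E[rs^2]>1$.

Similarly, choose a bounded $\mathbb R^d$-valued function $\chi$ with $E[\chi(T-ET)^\top]=I$. For $t\in[0,1]$ and $\xi\in\mathbb R^d$, put
$$u_{t,\xi}=f_{\theta_0}^A(1-t+tr+\xi^\top\chi),\qquad W(\theta)=\int f_\theta^Bf_{\theta_0}^A\chi .$$
Write $F_{t,\xi}$ for $F_{u_{t,\xi}}$. Then $F_{t,\xi}=F_{t,0}+\xi^\top W$ and $\nabla F_{t,\xi}(\theta_0)=B\xi$. The Jacobian of $W$ at $\theta_0$ is $BI$, so $W$ is injective near $\theta_0$.

The point $\theta_0$ maximizes $F_{0,0}$. It does not maximize $F_{1,0}$, whose Hessian there has a positive direction. Let $t^*<1$ be the largest $t$ for which it maximizes $F_{t,0}$. We have $F_{t^*,0}(\theta_0)=1$, and $\|u_{t^*,0}\|<1/\rho$ by the triangle inequality. Thus, for $(t,\xi)$ near $(t^*,0)$, the function $u_{t,\xi}$ is positive and the density $h=(u_{t,\xi}/\|u_{t,\xi}\|)^{1/A}$ satisfies $\rho(h)>\rho$.

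**Step 2.** Suppose that each of these densities has a unique maximizer $\hat\theta(t,\xi)$. This map is continuous, with $\hat\theta(t^*,0)=\theta_0$. Shrink the neighbourhood so that its values lie where $W$ is injective. Put $\Delta_t(\xi)=W(\hat\theta(t,\xi))-W(\theta_0)$.

For $\xi\neq0$, the point $\theta_0$ is not stationary. So, with $\hat\theta=\hat\theta(t^*,\xi)$,
$$\xi^\top\Delta_{t^*}(\xi)=[F_{t^*,\xi}(\hat\theta)-F_{t^*,\xi}(\theta_0)]+[F_{t^*,0}(\theta_0)-F_{t^*,0}(\hat\theta)]>0 .$$
On a fixed small sphere about $\xi=0$, this inequality persists for some $t>t^*$. By Brouwer's theorem, $\Delta_t$ has a zero $\xi$ inside the sphere. Then $\hat\theta(t,\xi)=\theta_0$, and stationarity forces $\xi=0$. This contradicts the definition of $t^*$. ∎

### A.2 Proof of Corollary 3.1

Let $u$ be any element of the unit ball of $L^2$, and let $\theta$ be stationary with $F=F_u(\theta)>\sqrt{1-1/K}$. By Lemma A.1, $r-1$ is orthogonal to $1$ and $T$, and $E_\theta(r-1)^2\le F^{-2}-1$. Therefore
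$$E_\theta[rs^2]=1+E_\theta[(r-1)n_s]\le1+\sqrt{(K-1)(F^{-2}-1)}<2. \tag{A.1}$$
The Hessian is negative definite, and Lemma A.3 applies to the whole unit ball. This proves (a), for signed $u$ as well.

For (b), write $\rho=\rho(h)$ and $\psi=\sqrt{f_{\hat\theta}}$, and take $0\le\eta'<\eta$. Let $u'$ be $\sqrt h-\eta'\psi$ divided by its norm. The point $\hat\theta$ is stationary for $F_{u'}$, with a positive value whose square is
$$\frac{(\rho-\eta')^2}{(\rho-\eta')^2+1-\rho^2}>1-\frac1K .$$
So it is the global maximizer. This means that
$$\rho-\rho_h(\theta)\ge\eta'\Big(1-\int\psi\sqrt{f_\theta}\Big).$$
Letting $\eta'\uparrow\eta$ gives the first inequality. With $\tilde\psi=\sqrt{f_{\tilde\theta}}$, that inequality and the optimality of $\tilde\theta$ give
$$\frac\eta2\|\psi-\tilde\psi\|_2^2\le\int(\sqrt h-\sqrt{\tilde h})(\psi-\tilde\psi).$$
The Cauchy–Schwarz inequality gives the second.

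For (c), the calculation (A.1) shows that $\rho_c^2\le1-1/K$. Conversely, $r=1+n_s/E_\theta n_s^2$ gives a critical triple with $E_\theta r^2=1+1/E_\theta n_s^2$. ∎

### A.3 Proof of Theorem 3.2

**Step 1.** The model satisfies (JP1), with $T$ consisting of the monomials of degrees one and two. Formula (A.2) below, with $\alpha=0$, gives (JP2).

Let $H_j$ be the monic Hermite polynomials, so that $EH_j^2=j!$. In suitable standard normal coordinates, a unit score is
$$s=\sum_i\{w_iz_i+m_iH_2(z_i)\},\qquad|w|^2+2|m|^2=1 .$$
The residual $n_s$ consists of the terms of degrees three and four in the Hermite expansion of $s^2$:
$$n_s=\sum_im_i^2H_4(z_i)+2\sum_{i<j}m_im_jH_2(z_i)H_2(z_j)+2\sum_iw_im_iH_3(z_i)+2\sum_{i\ne j}w_im_jz_iH_2(z_j).$$
By orthogonality,
$$\begin{aligned}En_s^2&=24\sum_im_i^4+16\sum_{i<j}m_i^2m_j^2+24\sum_iw_i^2m_i^2+8\sum_{i\ne j}w_i^2m_j^2\\&\le24|m|^2(|m|^2+|w|^2)=6(1-|w|^4)\le6 .\end{aligned}$$
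Equality holds for $s=H_2(z_1)/\sqrt2$, where $n_s=H_4(z_1)/2\ge-3$. Thus $K=7$. Corollary 3.1 gives uniqueness above $6/7$ and $\epsilon^\dagger\ge1/7$.

**Step 2.** Let $\phi$ be the $N(0,I)$ density. For $1/12<c<1/6$, define the density
$$h_c(x)=\phi(x)\frac{(1+cH_4(x_1))^2}{1+24c^2}.$$
It is invariant under sign changes of the coordinates. A unique closest normal density would therefore be centred, with a diagonal covariance $\operatorname{diag}(\sigma_i^2)$. With $y_i=(\sigma_i^2-1)/(\sigma_i^2+1)\in(-1,1)$, the affinity of such a density with $h_c$ is
$$\frac{1+3cy_1^2}{\sqrt{1+24c^2}}\prod_i(1-y_i^2)^{1/4}.$$
This is even in $y_1$, and is not maximized at $y_1=0$ because $3c>1/4$. So the maximizer is not unique. Since $\rho(h_c)^2\ge(1+24c^2)^{-1}\to6/7$ as $c\downarrow1/12$, the constant $6/7$ is optimal.

**Step 3.** We have $1+cH_4(x_1)=1-6c+c(x_1^2-3)^2$. Its logarithmic derivative with respect to $x_1^2$ is at least $-\kappa$, where $\kappa=\sqrt{c/(1-6c)}$. Hence $1+cH_4(x_1)\ge(1+3c)e^{-\kappa x_1^2}$, and
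$$h_c\ge\frac{(1+3c)^2}{(1+24c^2)\sqrt{1+4\kappa}}\;g,$$
where $g$ is the centred normal density with covariance $\operatorname{diag}((1+4\kappa)^{-1},1,\dots,1)$. So $h_c\in\mathcal N_\epsilon$ when $1-\epsilon$ equals this coefficient. As $c\downarrow1/12$, the coefficient tends to $\frac{75}{56}(1+4/\sqrt6)^{-1/2}=0.8253\ldots$ ∎

### A.4 Proof of Theorem 3.3

Take $g=N(0,I)$ and $f=N(\mu,\Omega^{-1})$, and let $\omega_i$ be the eigenvalues of $\Omega$. Put
$$\gamma=1+\alpha,\quad a=A/\gamma,\quad b=B/\gamma,\quad\beta=1-A=B-\alpha,\quad\tau=(1-\epsilon)^A,\quad\delta=(\epsilon/\epsilon_0)^A .$$
Thus $a+b=1$ and $\epsilon^A\Gamma=\delta b$. Since $\Gamma\ge1$, we have $1-\tau\le\epsilon^A\le\delta b$.

Let $R=M_f/M_g=(\det\Omega)^{\alpha/2}$. Gaussian integration gives $\|f^B\|_{1/\beta}=\Gamma M_f$, with the supremum norm when $\beta=0$. It also gives
$$G:=\frac1{M_g}\int f^Bg^A=R^be^{-bD},\qquad D=\frac12\sum_ij_b(\omega_i)+\frac A2\mu^\top(a\Omega^{-1}+bI)^{-1}\mu, \tag{A.2}$$
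where $j_b(\omega)=b^{-1}\log(1+b(\omega-1))-\log\omega$. The function $j_b$ is positive except for a double zero at $1$, and tends to infinity at $0$ and $\infty$. It decreases in $b$, from the limit $j_0(\omega)=\omega-1-\log\omega$.

For $h=(1-\epsilon)g+\epsilon k$, the function $v=h^A-\tau g^A$ satisfies $0\le v\le(\epsilon k)^A$. Hölder's inequality yields
$$\frac{\Phi_h}{M_g}=\tau G-bR+V,\qquad0\le V:=\frac1{M_g}\int f^Bv\le\delta bR. \tag{A.3}$$

In Steps 1–4 we assume $b\le b_0<1$ and $\delta\le\delta_0<\min\{1,1/b_0-1\}$. Constants depend only on $b_0$ and $\delta_0$, and never on $p$. For part (a), take $b_0=1-A_0/2$ and $\delta_0=A_0/2$. For part (b), take $b_0=1/2$ and $\delta_0=0.99$.

**Step 1: localization.** Suppose that $\Phi_h(f)\ge\Phi_h(g)$. From (A.3) and $\tau(G-1)\le G-1+\delta b$, we obtain
$$\Big[R-1-\frac{R^b-1}{b}\Big]+R^b\,\frac{1-e^{-bD}}{b}\le\delta(1+R). \tag{A.4}$$
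Both terms on the left are nonnegative. The bracket decreases in $b$. At $b=b_0$ its only zero is a double zero at $R=1$, and its ratio to $1+R$ has limits $1/b_0-1$ at $0$ and $1$ at $\infty$. Hence $\log R=O(\sqrt\delta)$.

Inequality (A.4) also gives $G\ge1-b_0(1+\delta_0)>0$, so $bD=O(1)$. Its second term then gives $D=O(\delta)$. Using $j_b\ge j_{b_0}$, we conclude that $f$ belongs to
$$\mathcal C=\{f:\ C_1^{-1}I\preceq\Omega\preceq C_1I,\ \ \|\Omega-I\|_F^2+|\Omega\mu|^2\le C_1\delta\}$$
for a constant $C_1$. This set is compact, so a maximizer exists. It is convex in the natural parameters $(\Omega\mu,\Omega)$. Throughout $\mathcal C$ we have $D=O(\delta)$ and $\log R=O(\alpha\sqrt p)$.

**Step 2: a bound on scores.** With $z=\Omega^{1/2}(x-\mu)$, a unit score at $f$ is
$$s=w^\top z+z^\top Qz-\operatorname{tr}Q,\qquad|w|^2+\nu=1,\qquad\nu=2\|Q\|_F^2,$$
for a symmetric matrix $Q$. Put $\ell=-\alpha\operatorname{tr}Q$ and $Y=Bs-\ell$. For $|t|<1/\sqrt2$, completing the square gives
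$$\begin{aligned}\log\frac{\|f^Be^{tY}\|_{1/\beta}}{\Gamma M_f}&=-\beta\Big[\tfrac12\log\det(I-2tQ)+t\operatorname{tr}Q\Big]+\frac{Bt^2}2w^\top(I-2tQ)^{-1}w\\&\le\frac{Bt^2}{2(1-\sqrt2|t|)} .\end{aligned}$$
As in Laurent and Massart (2000), the last line uses $-\log(1-y)-y\le y^2/\{2(1-|y|)\}$. It also uses $\beta\le B$.

For $t>0$ we have $Y^2\le4(et)^{-2}\max\{e^{tY},e^{-tY}\}$. Therefore $\|f^BY^2\|_{1/\beta}\le\Gamma M_fN^2$, where
$$N^2=\inf_{0<t<1/\sqrt2}\ \frac{4\cdot2^\beta}{e^2t^2}\exp\frac{Bt^2}{2(1-\sqrt2t)} .$$
The number $N$ is bounded by an absolute constant, and $N^2\to8/e^2$ as $B\to0$. Minkowski's inequality in $L^{2/\beta}$ gives
$$\|f^B(Bs)^2\|_{1/\beta}\le\Gamma M_f(|\ell|+N)^2. \tag{A.5}$$

**Step 3: the lower bounds.** Suppose that there are two maximizers, and join them by a segment in the natural parameters. This segment lies in $\mathcal C$. When it is parametrized by $[0,1]$, the second derivative of $\log R$ is $O(\delta)$. Since $\log R=O(\sqrt\delta)$ at both ends, the same holds along the segment. Hence $\tau G=1+O(b\sqrt\delta)$ there.

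At a point $f$ of the segment, scale the direction so that $(\log f)'=s$ is a unit score. Then $(\log f)''=-1$, and
$$R''=R(\ell^2-\alpha\nu),\qquad G''=BG(B\,E_*s^2-1),$$
where $E_*$ refers to the density proportional to $f^Bg^A$. Under this density, $z$ is normal with mean $O(\sqrt\delta)$. Its covariance $(BI+A\Omega^{-1})^{-1}$ is within $O(\sqrt\delta)$ of $I/\gamma$ in Frobenius norm. Thus
$$E_*s=\frac\ell\gamma+O(\sqrt\delta),\qquad\operatorname{Var}_*s=\frac{|w|^2}\gamma+\frac\nu{\gamma^2}+O(\sqrt\delta).$$
Substitution gives
$$\frac{(\tau G-bR)''}{B}=-a|w|^2-\frac a\gamma(\nu+\ell^2)+O\big(\sqrt\delta\,(B+\ell^2)\big).$$
Moreover, $M_gV''=\int f^Bv(B^2s^2-B)\le\epsilon^A\|f^B(Bs)^2\|_{1/\beta}$. By (A.5),
$$\frac{\Phi_h''}{BM_g}\le-\frac a\gamma(1+\ell^2)+O\big(\sqrt\delta\,(B+\ell^2)\big)+\frac{\delta R}{\gamma}(|\ell|+N)^2. \tag{A.6}$$

If this is negative along the segment, the two ends cannot both be maximizers. In part (a), it is negative whenever $\delta\le\delta_1$, for a small constant $\delta_1$ depending only on $A_0$. Hence $\epsilon^\dagger\ge\delta_1^{1/A_0}\epsilon_0$.

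In part (b), $|\ell|\le\alpha\sqrt p\to0$, and $R,a,\gamma\to1$. The right side of (A.6) tends uniformly to $-1+8\delta/e^2$. Since $A\to1$, this gives $\liminf\epsilon^\dagger/\epsilon_0\ge e^2/8$.

**Step 4: the upper bound in (b).** Fix $\delta\in(e^2/8,0.99)$. Enlarge $C_1$ so that $\mathcal C$ contains the densities with $\mu=0$, $\Omega=\operatorname{diag}(\omega,1,\dots,1)$ and $j_0(\omega)\le2$. For $y\in[0,3C_1]$, contaminate by
$$k_y=N(\sqrt{2y/B}\,e_1,\ \sigma^2I),$$
where $\sigma^2=\beta/B$ if $\beta>0$, and $\sigma^2=1/p$ if $\beta=0$. We claim that, uniformly in $y$ and $f\in\mathcal C$,
$$V/b=\delta e^{-y\Omega_{11}}+o(1). \tag{A.7}$$

Let $\zeta=\sqrt{2y/B}\,e_1-\mu$, so that $B\zeta^\top\Omega\zeta/2=y\Omega_{11}+o(1)$. The integral $\int f^Bk_y^A$ equals its value for coinciding means, which is at most $\Gamma M_f$, times a Gaussian factor in $\zeta$. Explicitly,
$$V\le\delta bR\exp\Big\{-\frac B2\zeta^\top\Big(\Omega^{-1}+\frac{B\sigma^2}{A}I\Big)^{-1}\zeta\Big\}.$$
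As $\sigma^2\le1$, this gives the upper bound in (A.7).

For the lower bound, concavity gives $v\ge A\epsilon k_yh^{-\beta}$. By Jensen's inequality and $\int k_y\log h\le\int k_y\log k_y$,
$$V\ge\frac{A\epsilon}{M_g}\exp\int k_y(B\log f-\beta\log k_y)=A\epsilon^\beta\,\delta bR\exp\Big\{-\frac B2\zeta^\top\Omega\zeta-O(B)\Big\}.$$
The $O(B)$ term is $\frac\beta2\sum j_0(\omega_i)$ if $\beta>0$, and $B\operatorname{tr}\Omega/(2p)$ if $\beta=0$. The inequalities $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$ give $\beta\log\Gamma\le\alpha^2p/4$. Hence
$$0\le A\beta\log(1/\epsilon)\le\alpha^2p/4+B\log\frac1{\delta b}\to0 .$$
So $A\epsilon^\beta\to1$, and (A.7) follows.

On $\mathcal C$ we have $j_b(\omega_i)-j_0(\omega_i)=O(b(\omega_i-1)^2)$. Combining (A.2), (A.3) and (A.7) gives, uniformly,
$$\frac{\Phi_h(f)}{bM_g}=\frac\tau b-1-\frac12\sum_ij_0(\omega_i)-\frac12\mu^\top\Omega\mu+\delta e^{-y\Omega_{11}}+o(1).$$
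Hadamard's determinant inequality gives $\sum_ij_0(\omega_i)\ge j_0(\Omega_{11})$. Define
$$J_y(\omega)=\delta e^{-y\omega}-j_0(\omega)/2,\qquad\omega>0 .$$
Its maximizers satisfy $j_0(\omega)\le2$. Comparison with the diagonal densities placed in $\mathcal C$ shows that every maximizer of $\Phi_h$ has $J_y(\Omega_{11})\ge\max J_y-o(1)$.

Suppose that, along a subsequence, the maximizer is unique for every $y$. It is then continuous in $y$, by compactness of $\mathcal C$. The product $y\Omega_{11}$ starts at $0$ and ends at a value of at least $3$, so it equals $2$ somewhere. Passing to a further subsequence, we obtain $y$ and a maximizer $\omega$ of $J_y$ with $y\omega=2$. But
$$\omega^2J_y''(\omega)=4\delta e^{-2}-\tfrac12>0,$$
a contradiction. Thus $\epsilon^\dagger\le\delta^{1/A}\epsilon_0$ eventually. Letting $\delta\downarrow e^2/8$ proves (b).

**Step 5: the upper bound in (a).** Let $\alpha=0$. By (b), there is $B_1>0$ such that $\epsilon^\dagger\le\epsilon_0$ for all $B\le B_1$ and all $p$. For $B>B_1$, the number $\epsilon_0=B^{1/(1-B)}$ is bounded away from zero, and $\epsilon^\dagger\le1$ suffices.

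Now fix $\alpha>0$, $\lambda$ and $p$. We show that $\epsilon^\dagger\le2\epsilon_0$. We may assume $\epsilon_0<1/2$, and take any $\epsilon\in(\epsilon_0,1/2)$. Define
$$\Psi(t)=\sup_f\Big\{t^A\int f^Bg^A-bM_f\Big\}.$$
The ratio $\int f^Bg^A/M_f$ equals $\Gamma$ at $f=N(0,(B/\beta)I)$. When $\beta=0$, it tends to $\Gamma$ as the common variance grows. So $\Psi(t)>0$ for $t>\epsilon_0$, and by (A.2) the supremum is then finite and attained. Replacing $g$ by $k=N(m,\sigma^2I)$ multiplies it by $\sigma^{-\alpha p}$. Choose $\sigma_0<\sigma_1$ with
$$\sigma_0^{-\alpha p}\Psi(\epsilon)>\Psi(1-\epsilon)>\sigma_1^{-\alpha p}\Psi(\epsilon).$$

Let $h=(1-\epsilon)g+\epsilon k$ with $\sigma\in[\sigma_0,\sigma_1]$. Then $\sup\Phi_h\ge\Psi(1-\epsilon)$. Let $D_k$ be the quantity $D$ computed after the affine map taking $k$ to $g$. Subadditivity and (A.2) give
$$\Phi_h(f)\le C_2M_f^b(e^{-bD}+e^{-bD_k})-bM_f,$$
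with $C_2$ independent of $m$ and $\sigma$. If $\Phi_h(f)\ge\Psi(1-\epsilon)/2$, then $M_f$ is bounded, and so is one of $D$ and $D_k$. Such an $f$ lies in a compact set $\mathcal L$ or in its translate $\mathcal L+m$, where $\mathcal L$ does not depend on $m$ or $\sigma$. Enlarge $\mathcal L$ to contain a maximizer for $\Psi(1-\epsilon)$, and the rescalings by $\sigma\in[\sigma_0,\sigma_1]$ of a maximizer for $\Psi(\epsilon)$.

As $|m|\to\infty$, the two sets become disjoint, and the distant mixture component contributes $o(1)$ uniformly on each. Hence
$$\max_{\mathcal L}\Phi_h\to\Psi(1-\epsilon),\qquad\max_{\mathcal L+m}\Phi_h\to\sigma^{-\alpha p}\Psi(\epsilon).$$
For large $|m|$, the difference of these maxima is continuous in $\sigma$ and has opposite signs at $\sigma_0$ and $\sigma_1$. At some intermediate $\sigma$ they are equal, which gives two global maximizers. Thus $\epsilon^\dagger\le\epsilon$, and letting $\epsilon\downarrow\epsilon_0$ completes the proof. ∎
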